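# Persistent Excitation of Nonlinear Time-delay Systems Using a Minimal Number of Sinusoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unknown delays can be identified by adding fictitious delays to the plant model and estimating all the resulting coefficients. For linear plants, the number of sinusoids needed grows with the number of added delays. For two classes of nonlinear plants, it is shown that only the candidate *input* delays count: if there are $p$ of them, then $\lceil p/2\rceil$ sinusoids are necessary and sufficient for persistent excitation. The first class consists of controllable plants with one scalar, possibly discontinuous, nonlinearity. Here the result holds at every amplitude, provided that the nonlinearity generates infinitely many harmonics and the period is not a rational combination of the delays. The second class consists of locally stable matched polynomial plants whose leading nonlinearity does not vanish along the input direction. Here, for generic frequencies and small generic amplitudes, the delayed states are even algebraically independent. If such a plant has one nonlinearity, a generic small, slow sinusoid also determines its real state delays without any list of candidates.

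## 1. Introduction

This paper concerns the choice of the input for on-line identification of nonlinear plants with delays. For linear plants, persistent excitation (PE) of $N$ regressors requires $N$ spectral lines, see Boyd and Sastry (1986). For linear time-delay plants, Orlov et al. (2003) use nonsmooth inputs, which have infinitely many harmonics.

In Furtat and Orlov (2020), an identifier is proposed for nonlinear time-delay plants under a periodic input. Unknown delays are sought in a finite list of candidates, and the fictitious ones are recognized by their zero coefficients. PE of the enlarged regressor is assumed, and it is checked numerically for an input made of five sinusoids and a pulse train. This suggests a question: how many sinusoids does a fictitious delay cost?

The closest earlier work is Lin and Kanellakopoulos (1998), where nonlinearities are shown to reduce the richness required of a reference signal. It concerns delay-free plants whose output is prescribed by tracking. Padoan et al. (2017) and Shumaylov et al. (2025) characterize informative trajectories of autonomous finite-dimensional systems. For nonlinear delay systems, Jauberthie and Travé-Massuyès (2010) deduce identifiability from that of a linearization, and Boussard et al. (2026) prove it for known candidate lags when nondegenerate noise drives every state. None of these results bounds the number of sinusoids independently of the number of delays.

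The following results are obtained here:

1. a necessary and sufficient condition for fictitious state delays to cost no sinusoids, for plants with one nonlinearity and a period rationally independent of the delays (Theorem 1);
2. absence of polynomial relations among the delayed states, for locally stable matched polynomial plants with a nondegenerate leading term, at generic frequencies and amplitudes on the branch of periodic solutions issuing from the equilibrium (Theorem 2);
3. uniqueness of arbitrary real state delays, for such plants with one nonlinearity and a sufficiently long period (Theorem 3).

Section 2 formulates the problem. Sections 3, 4 and 5 contain the three results. Examples are given in Section 6 and conclusions in Section 7.

*Notations.* The imaginary unit is $\imath$. The symbol $f[\ell]$ denotes the coefficient of $e^{\imath\ell\omega t}$ in a periodic function, or of $z^\ell$ in a power series. An *exponential sum* is a finite sum $\sum_h c_he^{-sh}$ with real $h$. The adjugate of a matrix is denoted by $\operatorname{adj}$.

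## 2. Problem Formulation

Consider the plant

$$
\dot x(t)=\sum_{i=0}^k\big[A_ix(t-\tau_i)+F_i\phi(x(t-\tau_i))+B_iu(t-\tau_i)\big],\qquad y=Cx, \tag{1}
$$

where $x\in\mathbb R^n$ and $u,y\in\mathbb R$. The known function $\phi:\mathbb R^n\to\mathbb R^m$ is Borel and locally bounded. It collects the state nonlinearities $\varphi(x)$ and the output nonlinearities $\psi(y)$ of Furtat and Orlov (2020).

The *candidates* $0=\tau_0<\dots<\tau_k$ include the true delays and any number of fictitious ones. The candidate input delays are indexed by a set $J$ of size $p\ge1$, and $B_i=0$ for $i\notin J$. Put

$$
A(s)=\sum_iA_ie^{-s\tau_i},\qquad F(s)=\sum_iF_ie^{-s\tau_i},\qquad w=\phi(x).
$$

The input is a nonconstant real trigonometric polynomial of period $T=2\pi/\omega$. Its set of spectral lines is $S=\{\ell:u[\ell]\ne0\}$, so each sinusoid contributes two lines. A *regime* is a $T$-periodic solution of (1). Along a regime, the regressor

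$$
\Phi(t)=\operatorname{col}\{x(t-\tau_i),\ w(t-\tau_i)\ (0\le i\le k),\ \ u(t-\tau_i)\ (i\in J)\}
$$

is PE if and only if $W=\int_0^T\Phi\Phi^{\rm T}dt$ is positive definite.

Let a vector have row blocks $\alpha_i,\gamma_i,\beta_i$, corresponding to $x,w,u$. Form $\alpha(s)=\sum_i\alpha_ie^{-s\tau_i}$, and likewise $\gamma(s)$ and $\beta(s)$. The vector is a null vector of $W$ if and only if

$$
\alpha(s)x[\ell]+\gamma(s)w[\ell]+\beta(s)u[\ell]=0,\qquad s=\imath\ell\omega,\quad \ell\in\mathbb Z. \tag{2}
$$

The null vectors with $\alpha=\gamma=0$ are those of the matrix $V=[e^{-\imath\ell\omega\tau_i}]_{\ell\in S,\,i\in J}$. Thus PE always requires $|S|\ge p$.

The objective is to prove that there are no other null vectors, that is,

$$
\operatorname{rank}W=(n+m)(k+1)+\operatorname{rank}V. \tag{3}
$$

Outside a discrete set of frequencies, $\operatorname{rank}V=\min\{|S|,p\}$. Indeed, each square minor of $V$ is a sum of exponentials in $\omega$, and by the rearrangement inequality its largest exponent occurs only once. At these frequencies, (3) says that **PE holds if and only if $|S|\ge p$**. For zero-mean inputs, this means $\lceil p/2\rceil$ sinusoids, whatever $n$, $m$ and $k$ are.

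## 3. Excitation of plants with one nonlinearity

Let $m=1$. No stability, smoothness or matching condition is needed in this section.

**Assumption 1.** The period $T$ is not a rational linear combination of $\tau_1,\dots,\tau_k$.

Since $\pi$ is irrational, this holds whenever $\omega$ and the candidates are rational.

The Skolem–Mahler–Lech theorem (Lech, 1953) is used in the following form. *Let $P_1,\dots,P_M$ be nonzero complex polynomials. Let $\rho_1,\dots,\rho_M$ be nonzero complex numbers such that no ratio $\rho_a/\rho_b$, $a\ne b$, is a root of unity. Then $\sum_aP_a(\ell)\rho_a^\ell$ vanishes for only finitely many positive integers $\ell$.*

**Theorem 1.** *Let $m=1$ and let Assumption 1 hold. Equality (3) holds along any regime for which*

*(i) $\det[F(s),A(s)F(s),\dots,A(s)^{n-1}F(s)]\not\equiv0$, and*

*(ii) $w$ has infinitely many nonzero Fourier coefficients.*

*Conversely, if (i) or (ii) fails, then (3) fails after finitely many suitable fictitious delays are added, with Assumption 1 preserved.*

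**Proof.** Take a null vector of $W$. For $\ell\notin S$ and $s=\imath\ell\omega$, equation (1) gives $(sI-A(s))x[\ell]=F(s)w[\ell]$. Together with (2), this yields $R(s,s)w[\ell]=0$, where

$$
R(\lambda,s)=\alpha(s)\operatorname{adj}(\lambda I-A(s))F(s)+\gamma(s)\det(\lambda I-A(s)).
$$

Write $R(\lambda,s)=\sum_hP_h(\lambda)e^{-sh}$, where the $P_h$ are polynomials and the $h$ are distinct integer combinations of the candidates. Since $w$ is real, (ii) shows that

$$
\sum_hP_h(\imath\ell\omega)\,(e^{-\imath\omega h})^\ell=0
$$

for infinitely many $\ell>0$. By Assumption 1, $e^{-\imath\omega(h-h')}$ is not a root of unity for $h\ne h'$. Hence all the $P_h$ vanish.

Therefore $\alpha(s)(\lambda I-A(s))^{-1}F(s)+\gamma(s)=0$ for independent $\lambda$ and $s$. Expansion at $\lambda=\infty$ gives $\gamma=0$ and $\alpha A^jF=0$ for all $j\ge0$. By (i), $\alpha=0$, which proves (3).

For the converse, if (ii) fails, take $(\alpha,\gamma)=(0,1)$. If (i) fails, take $\gamma=0$ and a nonzero row $\alpha$ of real polynomials in the $e^{-s\tau_i}$ such that $\alpha A^jF=0$ for $j<n$. Then $\alpha\operatorname{adj}(sI-A)F=0$.

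The matrix $sI-A(s)$ is invertible for large imaginary $s$. In both cases, therefore, (2) holds with $\beta=0$ for all $|\ell|$ greater than some $M$. Multiply $(\alpha,\gamma)$ by the real exponential sum

$$
\prod_{|\ell|\le M}(e^{-sh}-e^{-\imath\ell\omega h}),
$$

where $h=\tau_1$, or $h$ is any positive number with $T/h$ irrational if $k=0$. The product is nonzero and satisfies (2) for every $\ell$. Its exponents are the required fictitious delays. ∎

Under Assumption 1, the first $\lceil p/2\rceil$ odd harmonics always give $\operatorname{rank}V=p$. Up to column factors, $V$ is then a Vandermonde matrix in the distinct numbers $e^{-2\imath\omega\tau_i}$.

Condition (ii) can often be checked without computing the regime.

**Lemma 1.** *Let $w=\psi(y)$ and let $y$ be nonconstant. Condition (ii) holds in each of the following cases.*

*(a) The function $\psi$ is affine on some interval within the range of $y$, but it does not agree almost everywhere with one affine function on the whole range. Examples are an active saturation, dead zone or relay.*

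*(b) The function $\psi$ extends to a meromorphic function on $\mathbb C$ that is not a polynomial.*

*(c) The function $\psi$ is a polynomial of degree $d\ge2$, the set $S$ contains no nonzero multiple of $d$, and $C\operatorname{adj}(sI-A(s))F(s)\neq0$ at $s=\imath\ell\omega$ for all $\ell\ge2$.*

**Proof.** Suppose that $w$ is almost everywhere a trigonometric polynomial. By (1), so is $y$, of some degree $M\ge1$.

In case (a), some trigonometric polynomial $w-ay-b$ vanishes on a set of positive measure, and hence identically. Since $y$ maps null sets to null sets, $\psi$ is almost everywhere affine on the range of $y$, a contradiction.

In case (b), the identity $\psi(y(z))=w(z)$ between Laurent polynomials in $z=e^{\imath\omega t}$ extends to all $z\ne0$. Since $y$ has poles at both $0$ and $\infty$, it takes every complex value, and $|z|+|z|^{-1}\le c(1+|y(z)|)$. Thus $\psi$ is entire and of polynomial growth, so it is a polynomial, a contradiction.

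In case (c), take $\ell=dM$. Then $w[\ell]\ne0$ and $y[\ell]=u[\ell]=0$. This contradicts $\det(sI-A)\,y[\ell]=C\operatorname{adj}(sI-A)F\,w[\ell]$. ∎

## 4. Case of several nonlinearities

For $m>1$, the factor $w[\ell]$ can no longer be cancelled, and a different argument is needed.

**Assumption 2.** The plant is matched:

$$
\dot x=\bar Ax+T_0\sum_{i=0}^k\big[a_ix(t-\tau_i)+f_i(x(t-\tau_i))+b_iu(t-\tau_i)\big],\qquad f_i=\kappa_i\phi. \tag{4}
$$

Here $T_0\in\mathbb R^n$, the pair $(\bar A,T_0)$ is controllable, and some $b_i$ is nonzero. The components of $\phi$ are real-analytic, linearly independent and $O(|x|^2)$ at the origin. The linearization at the origin is exponentially stable.

**Assumption 3.** The function $\phi$ is polynomial and the $f_i$ are not all zero. If $d$ is their largest degree and $g_i$ is the coefficient of $\lambda^d$ in $f_i(\lambda T_0)$, then some $g_i$ is nonzero.

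For polynomial output nonlinearities that are actually present in the plant, Assumption 3 follows from the condition $CT_0\ne0$ of Furtat and Orlov (2020).

Fix any real trigonometric polynomial $v$ of degree $L\ge1$, for instance $v=\sin$, and let $u(t)=\epsilon v(\omega t)$. By the implicit function theorem, the equilibrium continues to a branch of regimes $x^\epsilon$ that is analytic in $\epsilon$. The branch is followed on the maximal interval $0\le\epsilon<\epsilon_*(\omega)$ on which it exists and its variational equation has no nonzero $T$-periodic solution.

**Theorem 2.** *Let Assumptions 2 and 3 hold, and fix the candidates and an integer $D\ge\deg\phi$. Take any $\omega>0$ outside a discrete set, and then any $\epsilon\in(0,\epsilon_*)$ outside a set with no accumulation point in $[0,\epsilon_*)$.*

*Then no nonconstant polynomial of degree at most $D$ in the entries of*

$$
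x^\epsilon(t-\tau_0),\ \dots,\ x^\epsilon(t-\tau_k)
$$

*is a trigonometric polynomial of degree at most $L$. In particular, (3) holds.*

Letting $D$ grow shows that, outside countable sets of frequencies and amplitudes, the $n(k+1)$ delayed states are algebraically independent. This holds for every plant satisfying the assumptions.

**Proof.** The proof has three steps. Independence is established for a formal limit system, then for the series of top harmonics of the plant, and finally for the regime.

By controllability, choose coordinates $x=(x_0,\dots,x_{n-1})$ in which $T_0$ is the first unit vector and $\dot x_j=x_{j-1}$ for $j\ge1$. The first row of $\bar A$ is absorbed in $a_0$. Put $\bar d=d-1$.

### 4.1 Analysis of the limit system

Let $\mathcal E$ be the integral domain of finite sums $\sum c_hq^h$ with $c_h\in\mathbb C$ and $h\in\mathbb R$. Let $K$ be its field of fractions. The degree of a nonzero element of $\mathcal E$ is its largest exponent. On formal Laurent series in $z$, define the $K$-linear operators

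$$
\theta z^\ell=\ell z^\ell,\qquad \sigma_hz^\ell=q^{h\ell}z^\ell .
$$

Then $\theta$ is a derivation, and $\sigma_h$ is an automorphism commuting with it. The equations

$$
\theta U_0=z+\sum_ig_i\sigma_{\tau_i}U_0^d,\qquad \theta U_j=U_{j-1}\quad(1\le j<n) \tag{5}
$$

have a unique solution in $z\mathcal E[[z]]$. Write $U_{j,h}=\sigma_hU_j$, $Y=U_0$ and $Y_h=U_{0,h}$.

**Lemma 2.** *The series $U_{j,h}$, $0\le j<n$, $h\in\mathbb R$, are algebraically independent over $K(z)$.*

*Proof.* Let $h_*$ be the largest $\tau_i$ with $g_i\ne0$, and let $g_*$ be the corresponding coefficient. Then $Y=\sum_{r\ge0}C_rz^{1+\bar dr}$, where $C_0=1$ and

$$
(1+\bar dr)C_r=\Big(\sum_ig_iq^{\tau_i(1+\bar dr)}\Big)\sum_{r_1+\dots+r_d=r-1}C_{r_1}\cdots C_{r_d}. \tag{6}
$$

**(a) If $h_*>0$, the $Y_h$ are algebraically independent over $K(z)$.**

The argument uses the principle that a single factor dominates in a product of rapidly divergent series, cf. Bender (1975). Put

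$$
\delta_r=h_*\sum_{j=1}^r(1+\bar dj),\qquad\text{so that}\qquad \delta_{r+r'}=\delta_r+\delta_{r'}+h_*\bar d\,rr'. \tag{7}
$$

By induction, $\deg C_r=\delta_r$. Indeed, for $r\ge2$, (7) shows that the highest degree in the last sum of (6) comes exactly from the $d$ terms having an index $r-1$. The leading coefficients $\lambda_r$ of $C_r$ therefore satisfy

$$
\lambda_r=\frac{d\,g_*}{1+\bar dr}\,\lambda_{r-1}\ne0,\qquad r\ge2. \tag{8}
$$

Suppose that $P(z,Y_{h_1},\dots,Y_{h_N})=0$, where the $h_a$ are distinct and $P\ne0$ has coefficients in $\mathcal E$. Choose $P$ of least total degree in its last $N$ arguments. Let $Q_a$ be the series obtained by evaluating $\partial P/\partial Y_{h_a}$. By minimality, the $Q_a$ are not all zero. Let $j_0$ be the least exponent of $z$ occurring in any of them.

Consider the coefficient of $z^{j_0+1+\bar dr}$ in the relation, for large $r$. Each term is a coefficient of $P$ times a bounded number of factors $q^{h_a(1+\bar dr_b)}C_{r_b}$, where $\sum_br_b=r+O(1)$. By (7), its degree is

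$$
\delta_r+O(r)-h_*\bar d\sum_{b<b'}r_br_{b'}.
$$

The largest $r_b$ is at least a fixed fraction of $r$. Hence the terms in which all $r_b<r-M$ have degree at most $\delta_r-(cM-c')r$, where $c>0$ and $c'$ do not depend on $M$ or $r$.

For fixed $M$ and large $r$, every other term has exactly one index $r-i$ with $i\le M$. These terms add up to

$$
\sum_{a=1}^N\sum_{i=0}^MQ_a[j_0+\bar di]\;q^{h_a(1+\bar d(r-i))}\,C_{r-i}. \tag{9}
$$

Negative $i$ contribute nothing, by the choice of $j_0$. Some summand with $i=0$ is nonzero and has degree $\delta_r+O(r)$. Fix $M$ so large that all terms outside (9) have smaller degree than this summand. The leading coefficients of the summands of highest degree in (9) must then cancel.

The degree of a nonzero summand, minus $\delta_r$, is affine in $r$ with slope $\bar d(h_a-ih_*)$. For large $r$, the set of pairs $(a,i)$ of highest degree is therefore fixed, and it contains at most one pair for each $i$. By (8), the leading coefficient of summand $(a,i)$, divided by $\lambda_r$, is a polynomial in $r$ of degree exactly $i$. Polynomials of distinct degrees cannot sum to zero. This proves (a).

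**(b) If $h_*=0$, the equation $\theta\eta=z+g_*\eta^d$ has no solution algebraic over $\mathbb C(z)$.**

All conjugates of an algebraic solution are Puiseux series at $z=0$ that solve the same equation. Each has positive order, since otherwise $\eta^d$ would have smaller order than $\theta\eta-z$.

Two solutions of positive order coincide. Indeed, if their difference $\zeta$ were nonzero, then $\theta\zeta$ would have the same order as $\zeta$, while the difference of their $d$-th powers would have larger order.

An algebraic solution thus has only one conjugate, so it is rational. Let $\eta\sim cz^\rho$ at infinity, with $\rho\in\mathbb Z$. If $\rho\le0$, nothing balances $z$. If $\rho\ge1$, nothing balances $\eta^d$. This proves (b). In particular, $Y\in\mathbb C[[z]]$ is transcendental over $\mathbb C(z)$.

**(c) The integrals $U_{j,h}$, $j\ge1$, add no relations.**

If $h_*=0$, only the shift $h=0$ is considered in this part, and $K$ is replaced by $\mathbb C$.

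Ostrowski's theorem (Ostrowski, 1946; Kolchin, 1968) is used. *Let $E\subset E'$ be differential fields of characteristic zero with the same constants. If finitely many elements of $E'$ have derivatives in $E$ and are algebraically dependent over $E$, then some nontrivial linear combination of them with constant coefficients belongs to $E$.*

Let $E_j$ be the differential field generated over $K(z)$ by the $U_{i,h}$ with $i\le j$. Suppose that a dependence first appears at level $j$. By (a) and (b), $j\ge1$. Ostrowski's theorem gives $R\in E_{j-1}$ and constants $c_h$, not all zero, such that

$$
\theta R=\sum_hc_hU_{j-1,h}. \tag{10}
$$

This is an identity between rational functions of independent generators. There are three cases.

*Let $j\ge2$.* The derivative of no generator of $E_{j-1}$ involves $U_{j-1,h}$. Hence $\partial/\partial U_{j-1,h}$ commutes with $\theta$, and (10) gives $\theta(\partial R/\partial U_{j-1,h})=c_h$. A Laurent series in the image of $\theta$ has no constant term. Thus all $c_h$ vanish, a contradiction.

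*Let $j=1$ and $h_*>0$.* By (10), $R$ depends on some $Y_h$. Take the largest such $h$. By (5), $\theta R$ is a polynomial of degree exactly $d$ in $Y_{h+h_*}$. This is impossible, because the right-hand side of (10) is linear.

*Let $j=1$ and $h_*=0$.* Suppose that $R$, as a function of $Y$, has a pole at some $\eta$ algebraic over $\mathbb C(z)$. By (b), $\theta(Y-\eta)$ does not vanish at $Y=\eta$. Then $\theta R$ has a pole there too, contrary to (10). So $R$ is a polynomial in $Y$. Then $\theta R$ either is free of $Y$ or has degree at least $d$ in $Y$, again contrary to (10).

This proves the lemma for $h_*>0$. For $h_*=0$, it proves that $U_0,\dots,U_{n-1}\in\mathbb C[[z]]$ are algebraically independent over $\mathbb C(z)$.

**(d) If $h_*=0$, the shifts add no relations.**

Take a nontrivial relation with the fewest distinct shifts. After applying some $\sigma_h$, its smallest shift is zero. Clear denominators and write it as $\sum_aU^aP_a=0$. Here the $U^a$ are distinct monomials in $U_0,\dots,U_{n-1}$, and the $P_a$ are polynomials over $\mathcal E[z]$ in the $U_{j,h}$ with $h>0$.

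The least exponent of $q$ in $P_a[\ell]$ tends to infinity with $\ell$. Hence, for each real $c$, the coefficient of $q^c$ in $P_a$ is a polynomial in $z$. Extracting this coefficient from the relation and using (c) shows that it vanishes. Every $P_a$ is thus zero as a series. One of them gives a nontrivial relation with fewer shifts, a contradiction. Lemma 2 is proved. ∎

### 4.2 Passage to the series of top harmonics

Let $s$ be an indeterminate over $K$. Let $X$ be the unique power series in $z$ over $K(s)$, without constant term, that satisfies

$$
s\theta X_0=z+\sum_i\sigma_{\tau_i}\big[a_iX+f_i(X)\big],\qquad s\theta X_j=X_{j-1}. \tag{11}
$$

Put $s=\mu^{\bar d}$ and $X_j(z)=\mu s^{-j}\tilde X_j(z/\mu^d)$. Then $\tilde X$ satisfies (5), with additional terms in the first equation. Since $\deg f_i\le d$, each additional term carries a negative power of $\mu$. By induction on $r$, the coefficient $\tilde X[r]$ is a rational function of $\mu$ that is regular at infinity, with value $U[r]$ there.

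Let $M_1,\dots,M_N$ be the monomials of degrees $1,\dots,D$ in the delayed states. On series, the delay $\tau_i$ acts as $\sigma_{\tau_i}$. By Lemma 2, the series $z,M_1(U),\dots,M_N(U)$ are linearly independent over $K$. Hence there are $r_1,\dots,r_N\ge2$ with $\det\big(M_a(U)[r_b]\big)\ne0$.

The same determinant for $\tilde X$ is therefore nonzero. Passing from $\tilde X$ to $X$ multiplies its rows and columns by powers of $\mu$. Thus

$$
\Delta=\det\big(M_a(X)[r_b]\big)\ne0\quad\text{in }K(s). \tag{12}
$$

### 4.3 Passage to the regime

The functions $s^je^{-sh}$ are linearly independent. The substitution $q^h=e^{-sh}$ therefore embeds $K(s)$ in the field of meromorphic functions of $s$. The denominators of the $X[r]$ become products of the determinants $\det(jsI-A(js))$, $j\ge1$. By stability, these have no imaginary zeros.

Expand $x^\epsilon$ in powers of $\epsilon$, as in harmonic probing of Volterra series (Boyd et al., 1983). By induction, the term of order $r$ is a trigonometric polynomial of degree at most $rL$. Its harmonic $rL$ arises only from products of the top harmonics of lower orders. These top harmonics thus obey recursion (11), with $s=\imath L\omega$ and with the forcing multiplied by

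$$
\varrho=v[L]\sum_ib_ie^{-s\tau_i}.
$$

Consequently, every analytic function $M$ of the delayed states with $M(0)=0$ satisfies

$$
M(x^\epsilon)[rL]=(\epsilon\varrho)^r\,M(X)[r]\big|_{s=\imath L\omega}+O(\epsilon^{r+1}). \tag{13}
$$

It follows that

$$
\det\big(M_a(x^\epsilon)[r_bL]\big)=\epsilon^{\sum r_b}\big(\varrho^{\sum r_b}\Delta(\imath L\omega)+O(\epsilon)\big).
$$

Exclude the discrete set of $\omega$ at which $\varrho\Delta=0$. The determinant is then a nonzero analytic function of $\epsilon$ on $[0,\epsilon_*)$, so its zeros do not accumulate there. Away from these zeros, every nontrivial combination of the $M_a(x^\epsilon)$ contains a harmonic $r_bL>L$. This is the first assertion.

Finally, a null vector of $W$ makes $\sum_i[\alpha_ix(t-\tau_i)+\gamma_i\phi(x(t-\tau_i))]$ a trigonometric polynomial of degree at most $L$. This polynomial in the delayed states must therefore be zero. Assumption 2 gives $\alpha_i=\gamma_i=0$, and Theorem 2 is proved. ∎

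Analytic nonlinearities are covered for almost all coefficients.

**Corollary 1.** *Let Assumption 2 hold, let $CT_0\neq0$, and let one component of $\phi$ have the form $\psi(Cx)$. Fix all data except $\kappa=(\kappa_0,\dots,\kappa_k)$. For $\kappa$ outside a proper algebraic set, (3) holds for $\omega$ and $\epsilon$ outside exceptional sets of the kind described in Theorem 2.*

**Proof.** Choose a basis $\phi_a$ of the span of the components of $\phi$ whose lowest-order homogeneous parts $\phi_a^\circ$, of degrees $d_a\ge2$, are linearly independent. Let $\psi(y)=cy^d+\dots$ with $c\ne0$. Take $f_0=\mu^{1-d}\psi(Cx)$ and $f_i=0$ for $i\geq1$, and put $X(z)=\mu\tilde X(z/\mu)$ in (11).

As $\mu\to0$, the series $\tilde X$ tends coefficientwise to the solution $X^\circ$ of (11) with $f_0=c(Cx)^d$. Also, $\mu^{-d_a}\phi_a(\mu\tilde X)$ tends to $\phi_a^\circ(X^\circ)$. By Section 4.2, the series $\sigma_{\tau_i}X_j^\circ$ and $\sigma_{\tau_i}\phi_a^\circ(X^\circ)$ have a nonzero maximal minor of coefficients with indices $r_b\ge2$.

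The corresponding minor for $X$ and $\phi_a$ is thus nonzero for some real $\kappa$. It is a polynomial in $\kappa$ over $K(s)$, so it vanishes only on a proper algebraic set. Outside this set, Section 4.3 applies. ∎

**Remark 1.** Parameter convergence follows in the usual way. Let $\phi$ be continuous and let the plant approach a regime with $W>0$. Suppose that the gradient identifier of Furtat and Orlov (2020) has bounded estimates and that its state error tends to zero. The derivative of its parameter error then tends to zero. Integrating the state error equation over $[jT,jT+t]$ shows that each limit point $\vartheta$ of the parameter error at the times $jT$ satisfies $\int_0^t\vartheta^{\rm T}\Phi\,dt'=0$ for all $t$. Hence $\vartheta=0$. No separate identifiability assumption is needed.

## 5. Case of arbitrary real time-delays

The exceptional sets in Theorem 2 depend on the candidates. For one nonlinearity, this dependence can be removed, so one experiment serves a continuum of delays.

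**Theorem 3.** *Let Assumptions 2 and 3 hold with $m=1$. Take any $\omega$ outside a countable set, and then any $\epsilon\in(0,\epsilon_*)$ outside a countable set. Suppose that the true delays lie in $[0,H]$, where $2(d-1)LH<T$.*

*Then (3) holds along $x^\epsilon$ simultaneously for all finite sets of candidates in $[0,H]$ that contain the true delays.*

*Suppose also that $C\operatorname{adj}(sI-\bar A)T_0$ has no zeros on the imaginary axis. Consider any other plant (4) with the same $\bar A,T_0,C,\phi$ and any finite number of delays in $[0,H]$. If it has a regime with the same input and output, then it has the same nonzero coefficients $a_i$ and $\kappa_i$, at the same delays.*

**Proof.** All the $C_r$ are nonzero. For $h_*>0$, this was shown in Section 4.1. For $h_*=0$, (6) shows that $C_r$ is a positive multiple of $g_*^r$. By Section 4.2, $X_0[1+\bar dr]\ne0$ for every $r$.

By (13), after countably many $\omega$ and then countably many $\epsilon$ are excluded,

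$$
x^\epsilon[\ell]\ne0\quad\text{for all }\ell=L(1+\bar dr),\ r\ge1. \tag{14}
$$

These exclusions do not involve the fictitious delays.

Put $\Pi(s)=\operatorname{col}\{s^{n-1},\dots,s,1\}$, and define the exponential sums $a(s)$ and $\kappa(s)$ as in Section 2. For the indices in (14) and $s=\imath\ell\omega$, the plant gives

$$
x[\ell]=\Pi(s)x_{n-1}[\ell],\qquad \big(s^n-a(s)\Pi(s)\big)x_{n-1}[\ell]=\kappa(s)w[\ell].
$$

For any null vector of $W$, (2) and (14) show that

$$
\kappa(s)\alpha(s)\Pi(s)+\gamma(s)\big(s^n-a(s)\Pi(s)\big)=\sum_{0\le h\le2H}P_h(s)e^{-sh}
$$

vanishes at $s=\imath\omega L(1+\bar dr)$ for every $r\ge1$.

The numbers $\rho_h=e^{-\imath\omega L\bar dh}$ are distinct, because $2\bar dLH<T$. The sequences $r^j\rho_h^r$ are therefore linearly independent, and all the polynomials $P_h$ vanish. The coefficient of $s^n$ gives $\gamma=0$. The remaining coefficients give $\kappa\alpha=0$, so $\alpha=0$. This proves (3).

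For the last assertion, the relation $x[\ell]=\Pi(s)x_{n-1}[\ell]$ holds for all $\ell$ in both plants, and $\Pi(s)=\operatorname{adj}(sI-\bar A)T_0$. Equal outputs thus force equal states. Subtracting the two plant equations gives a null vector of $W$ for the union of their delays. By (3), its $\alpha$ and $\gamma$ parts vanish. ∎

## 6. Example

Consider the plant of Furtat and Orlov (2020) without its cube-root terms:

$$
\ddot\xi=-2\xi-4\dot\xi-0.1\xi(t-1)+0.2\dot\xi(t-1)-2y^2+u(t)-u(t-2.3),\qquad y=\xi+3\dot\xi. \tag{15}
$$

Let $x=\operatorname{col}\{\xi,\dot\xi\}$ and $\phi=y^2$. Keep the four candidate input delays $0,1,1.7,2.3$, and allow all 24 candidates $0,0.1,\dots,2.3$ in the other terms. There are then 76 regressors, for which a linear plant would need 38 sinusoids.

Take $u=c_1\sin t+c_3\sin3t$ with $c_1c_3\ne0$. Assumption 1 holds, the determinant in Theorem 1(i) equals $-4$, and $C\operatorname{adj}(sI-A)F=-2(1+3s)$. A constant $y$ would force $\xi$, and then $u(t)-u(t-2.3)$, to be constant, which is false. By Lemma 1(c) and Theorem 1, **every $2\pi$-periodic solution is PE, at all nonzero amplitudes**. One sinusoid never suffices, since $p=4$.

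The linear part of (15) is stable by the small-gain theorem, because $|s^2+4s+2|>|0.1-0.2s|$ on the imaginary axis. Theorem 3 therefore applies. One generic small sinusoid with $\omega<\pi/2.3$ determines the state and nonlinear terms of (15) among all models with finitely many real delays in $[0,2.3]$.

Next, add $-0.5\xi^3(t-1.7)-0.8\dot\xi^3(t-1.7)$ to (15), and take $\phi=\operatorname{col}\{\xi^3,\dot\xi^3,y^2\}$. Assumption 3 holds with $d=3$. By Theorem 2, the input $\epsilon(\sin\omega t+\sin3\omega t)$ excites all 124 regressors, for $\omega$ outside a discrete set and all sufficiently small $\epsilon>0$.

The condition on the leading term in Assumption 3 cannot simply be omitted. Consider

$$
\dddot\xi+3\ddot\xi+3\dot\xi+\xi=\xi\ddot\xi-\dot\xi^2+\epsilon\sin\omega t.
$$

The nonlinear term maps the span of $1,\cos\omega t,\sin\omega t$ into itself. The small regime therefore lies in this span, and $\operatorname{rank}W\le3$ for every frequency and every list of candidates.

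## 7. Conclusions

For the two classes of plants considered, and under the stated conditions on the input, the least number of spectral lines needed for PE equals the number of candidate input delays. The harmonics generated inside the feedback loop excite all the other regressors, however many fictitious delays are added. For matched polynomial plants with one nonlinearity, these harmonics also determine real state delays without a list of candidates.

The results concern the rank of $W$. No lower bound on its least eigenvalue is obtained, and high harmonics can be weak, so richer inputs may still give much faster transients. Plants with several nonsmooth nonlinearities, including the full example of Furtat and Orlov (2020), are not covered.
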